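# A Short Proof of the Bias and Variance Formulas for Boundary-free Mean Residual Life Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fauzi and Maesono introduced two transformed kernel estimators of the mean residual life function, and expanded their biases to order $h^2$ and their variances to order $h/n$. We give a short proof that treats both estimators together and uses no integration by parts. Smoothing changes each term of the numerator by only $o(h)$ in $L^2$, so the whole variance reduction comes from the denominator. A finite geometric series then gives the moments of the ratio. For the second estimator, we prove the theorem under its original conditions. For the first, we show that it is false under those conditions, and we prove it under an additional tail condition. This condition holds for all the transformations and kernels that Fauzi and Maesono use.

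## 1. Introduction

The mean residual life (MRL) function gives the expected remaining lifetime of a unit that has survived to a given age. Lifetimes and insurance losses have a bounded or half-bounded range, and a smooth estimator of this function should respect that range.

Let $X,X_1,\dots,X_n$ be independent random variables with a common density $f_X$ on $\Omega=(\omega',\omega'')$. Write $S_X(t)=\Pr(X>t)$, $\mathbb S_X(t)=\int_t^\infty S_X(x)\,dx$ and $\bar{\mathbb S}_X(t)=\int_t^\infty\mathbb S_X(x)\,dx$. The MRL function is
$$m_X(t)=E(X-t\mid X>t)=\frac{\mathbb S_X(t)}{S_X(t)}.\tag{1}$$
For a kernel $K$, put
$$V(x)=\int_x^\infty K(z)\,dz,\qquad W=1-V,\qquad \mu_2=\int_{-\infty}^\infty y^2K(y)\,dy,\qquad \rho=\int_{-\infty}^\infty V(y)W(y)\,dy.$$

The large-sample theory of the empirical version of (1) was developed by Yang [2] and by Hall and Wellner [3]. Smooth versions were studied by Guillamón *et al.* [4], Chaubey and Sen [5], and Abdous and Berred [6]. Following the transformation approach to density estimation (see Geenens [7]), Fauzi and Maesono [1] smoothed the variables $g^{-1}(X_j)$, where $g:\mathbb R\to\Omega$ is a bijection. They obtained two estimators, $\widetilde m_{X,1}$ and $\widetilde m_{X,2}$. Their main result, Theorem 3.1 of [1], gives the biases and variances of these estimators.

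The proof in [1] is the only one we know. It first derives four biases, four variances and two covariances by repeated integration by parts. In four of these calculations, two terms of order $h$ are evaluated separately and then cancel. The proof then drops a factor $1+o_p(1)$ inside an expectation and a variance. That step needs justification, because the denominator of the estimator can be arbitrarily small.

In this article we write every kernel term as a conditional expectation over a random shift with mean zero. The biases become second derivatives at zero. The four cancellations are replaced by one application of dominated convergence, and the passage to the ratio follows from an exact identity.

Several ingredients are known. Kernel smoothing is viewed as added noise in the smoothed bootstrap (Silverman and Young [8]), and Chacón and Rodríguez-Casal [9] used this representation for distribution functions. Our treatment of the squared denominator by two independent shifts is that of Chacón *et al.* [10, equation (2)], and the resulting expansion goes back to Azzalini [11]. Chen [12] found that smoothing gives no second-order variance reduction for the expected shortfall, which resembles what happens to our numerator. Geometric expansions of ratios are classical in survey sampling; see David and Sukhatme [13] for error bounds.

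The conditions of [1] are the following.

- **C1.** $K$ is an even, continuous probability density.
- **C2.** $h=h_n>0$, $h\to0$ and $nh\to\infty$.
- **C3.** $g$ is a continuous increasing bijection from $\mathbb R$ onto $\Omega$.
- **C4.** $f_X$ and $g$ are of class $C^2$.
- **C5.** $\int g'(ux)K(x)\,dx<\infty$ and $\int g'(ux)V(x)\,dx<\infty$ for all small $u>0$.
- **C6.** $E|X|^3<\infty$.

In [1], C5 is imposed for all $u$ near zero. Keeping only $u>0$ weakens it, and is necessary to admit the choice $g=\exp$ made there. Since $V\ge1/2$ on $(-\infty,0]$, the second integral in C5 is at least $(g(0)-\omega')/(2u)$. Hence $\omega'$ is finite, and this is the only use of C5 in the main proof.

We fix $t\in\Omega$ and assume $S_X(t)>0$ and $\mu_2<\infty$, as the formulas of [1] presuppose. Let $U$ have density $K$ and be independent of the data, and put
$$\tau=g^{-1}(t),\qquad Y=g^{-1}(X),\qquad T=(X-t)_+.$$
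We write $\|A\|_p=(E|A|^p)^{1/p}$, and abbreviate $S_X(t),\mathbb S_X(t),\bar{\mathbb S}_X(t),m_X(t)$ to $S,\mathbb S,\bar{\mathbb S},m$. By Tonelli's theorem, $E(T)=\mathbb S=mS$ and $E(T^2)=2\bar{\mathbb S}$.

Conditions C1–C6 suffice for $\widetilde m_{X,2}$. **For $\widetilde m_{X,1}$, the theorem is false as printed in [1].** For that estimator only, we add the following condition.

- **C7.** (a) For some $\eta>0$ we have $E(U^2M)<\infty$, where
$$M=\sup\{g'(z)^2+|g''(z)|:\ z\ge\tau,\ |z-Y|\le\eta(1+|U|)\},\qquad\sup\emptyset=0.$$
(b) The third moment of $\widetilde m_{X,1}(t)$, computed from a single observation, stays bounded as $h\to0$.

Section 4 verifies C7 in the settings of [1] and shows that neither part can be omitted. The theorems are proved in the appendices, which use no result from [1].

## 2. The survival and cumulative survival function estimators

The estimators of $S_X(t)$ and $\mathbb S_X(t)$ in [1] are the sample means $\widetilde S_X(t)$, $\widetilde{\mathbb S}_{X,1}(t)$ and $\widetilde{\mathbb S}_{X,2}(t)$ of
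$$D=V\Big(\frac{\tau-Y}{h}\Big),\qquad N_1=\int_\tau^\infty g'(z)V\Big(\frac{z-Y}{h}\Big)dz,\qquad N_2=\int_{-\infty}^Yg'(z)V\Big(\frac{\tau-z}{h}\Big)dz,\tag{2}$$
respectively. (The two survival function estimators defined there coincide.) For $s\in\mathbb R$, let
$$\xi_0(s)=I(Y+s>\tau),\qquad \xi_1(s)=\big(g(Y+s)-t\big)_+,\qquad \xi_2(s)=\big(X-g(\tau-s)\big)_+.\tag{3}$$
Substituting $V(x)=\Pr(U>x)$ in (2) and applying Tonelli's theorem gives
$$D=E[\xi_0(hU)\mid Y],\qquad N_i=E[\xi_i(hU)\mid Y],\quad i=1,2.\tag{4}$$
Thus the first estimator perturbs the observation and the second perturbs the threshold. In both cases $\xi_i(0)=T$, and $\xi_i(s)$ vanishes whenever $\xi_0(s)$ does.

**Theorem 2.1.** *Assume C1–C6, and assume C7(a) for the statements about $N_1$. Then, for $i=1,2$,*
$$E(D)=S-\frac{h^2}2\mu_2b_1(t)+o(h^2),\qquad E(N_i)=\mathbb S+\frac{h^2}2\mu_2b_{i+1}(t)+o(h^2),\tag{5}$$
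$$\|N_i-T\|_2=o(h),\qquad E(TD)=\mathbb S+o(h),\qquad E(D^2)=S-h\rho\,g'(\tau)f_X(t)+o(h),\tag{6}$$
*where*
$$\begin{aligned}
b_1(t)&=g''(\tau)f_X(t)+g'(\tau)^2f_X'(t),\\
b_2(t)&=g'(\tau)^2f_X(t)+\int_\tau^\infty g''(x)g'(x)f_X(g(x))\,dx,\\
b_3(t)&=g'(\tau)^2f_X(t)-g''(\tau)S_X(t).
\end{aligned}$$

**Remark 2.2.** By the first relation in (6), replacing $N_i$ by $T$ in a second moment costs only $o(h)$. Therefore
$$\begin{aligned}
n\,Var[\widetilde S_X(t)]&=S(1-S)-h\rho\,g'(\tau)f_X(t)+o(h),\\
n\,Var[\widetilde{\mathbb S}_{X,i}(t)]&=2\bar{\mathbb S}-\mathbb S^2+o(h),\\
n\,Cov[\widetilde{\mathbb S}_{X,i}(t),\widetilde S_X(t)]&=\mathbb S(1-S)+o(h).
\end{aligned}$$
Together with (5), these are all ten expansions in Theorems 2.1 and 2.3 of [1].

## 3. The mean residual life function estimators

The two MRL estimators are
$$\widetilde m_{X,i}(t)=\frac{\widetilde{\mathbb S}_{X,i}(t)}{\widetilde S_X(t)},\qquad i=1,2.\tag{7}$$
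By (4), the numerator vanishes if the denominator does, and we then use the customary convention $0/0=0$. In this notation, C7(b) reads $\|N_1/D\|_3=O(1)$.

**Theorem 3.1.** *Assume C1–C6, and also C7 when $i=1$. Then*
$$Bias[\widetilde m_{X,i}(t)]=\frac{h^2\mu_2}{2S_X(t)}\big[b_{i+1}(t)+m_X(t)b_1(t)\big]+o(h^2),\tag{8}$$
$$Var[\widetilde m_{X,i}(t)]=\frac1n\frac{b_4(t)}{S_X^2(t)}-\frac hn\frac{\rho\,b_5(t)}{S_X^2(t)}+o\Big(\frac hn\Big),\tag{9}$$
*where*
$$b_4(t)=2\bar{\mathbb S}_X(t)-S_X(t)m_X^2(t),\qquad b_5(t)=g'(\tau)f_X(t)m_X^2(t).$$

**Remark 3.2.** Formulas (8) and (9) concern the actual mean and variance of (7), for every bandwidth sequence allowed by C2. The calculation in [1] concerns those of the linearization $m+[\widetilde{\mathbb S}_{X,i}(t)-m\widetilde S_X(t)]/S$. In that weaker sense, (8) and (9) follow from Theorem 2.1 by expanding one square, and neither Lemma A.2 nor C7(b) is needed.

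**Remark 3.3.** The proof also gives asymptotic normality. In the notation of Lemma A.2, equation (12) shows that $\widetilde m_{X,i}(t)-E[\widetilde m_{X,i}(t)]=\bar Z+O(1/n)$ in $L^2$. Here $E|Z|^3=O(1)$ and $E(Z^2)\to b_4(t)/S^2=Var(X\mid X>t)/S>0$. Lyapunov's theorem therefore yields
$$\frac{\widetilde m_{X,i}(t)-E[\widetilde m_{X,i}(t)]}{\sqrt{Var[\widetilde m_{X,i}(t)]}}\to_DN(0,1).$$
By (8), one may centre at $m_X(t)$, as in Theorem 3.2 of [1], if $nh^4\to0$. This extra condition is necessary when the coefficient of $h^2$ in (8) is nonzero.

## 4. Examples and counterexamples

This section concerns only the role of C7. The proofs of the theorems do not depend on it.

### 4.1. The probit and logarithmic transformations

The numerical studies in [1] use $g=\Phi$, the standard normal distribution function, and $g=\exp$, with the Epanechnikov and Gaussian kernels. In all four cases C7 follows from C1–C6.

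If $g$, $g'$ and $g''$ are bounded, as they are for $\Phi$, then $M$ is bounded and $N_1/D\le\omega''-t$. So C7 holds for every kernel.

If $g=\exp$, then $M\le(X^2+X)e^{2\eta(1+|U|)}$. By C5 and symmetry, $E(e^{u|U|})<\infty$ for small $u>0$, so C7(a) holds for every kernel. For C7(b), put $a=(\tau-Y)/h$. Then $e^{Y+hU}=\max\{X,t\}e^{h(U-a_+)}$, and (4) gives
$$N_1/D\le\max\{X,t\}\sup_{a:\,V(a)>0}E\big[e^{h(U-a_+)}\mid U>a\big].$$
The supremum stays bounded as $h\to0$ if $K$ has compact support. For the Gaussian kernel it is at most $E(e^{h|U|})$, because the conditional law of $U-a_+$ is stochastically smaller than the law of $|U|$. Indeed, for $a\ge0$ it has density proportional to $e^{-ax}K(x)$ on $x>0$. For $a<0$ it is a mixture of the law of $|U|$ and a law on $(a,0)$.

### 4.2. Failure without C7(a)

Let $K$ be the Epanechnikov kernel on $[-1,1]$, let $h<1/4$, and write $\varphi=\Phi'$. Take a $C^\infty$ distribution function $B$ with $B(0)=0$ and $B(1)=1$. Put $\delta_k=8^{-k}$ and $B_k(y)=B((y-k)/\delta_k)$, and define
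$$g(y)=\Phi(y)+\sum_{k\ge1}2^{-k}B_k(y),\qquad f_Y(y)=\frac12\varphi(y)+\frac12\sum_{k\ge1}2^{-k}B_k'(y+\delta_k).$$
The $k$th bump of $f_Y$ lies on $[k-\delta_k,k]$, immediately before a steep rise of $g$. Let $X=g(Y)$ and $\tau=1/2$.

Here $\Omega=(0,2)$, $f_X$ is smooth and positive, and $N_1/D\le2$. So C1–C6 and C7(b) hold, with C5 valid for every $u\ne0$. The integral in $b_2(t)$ converges absolutely, since $\sum4^k\varphi(k)<\infty$. To satisfy C5 at $u=0$ as well, keep the law of $X$ and alter $g$ on $(-1/4,1/4)$ so that $g'(0)=0$. This does not change $\widetilde m_{X,1}(t)$, so the example also covers the literal form of C5 in [1].

We estimate $E(N_1-T)$ component by component, writing $c$ for positive constants. The normal component contributes $O(h^2)$, since $s\mapsto\int(g(y)-t)_+\varphi(y-s)\,dy$ has a bounded second derivative. On the $k$th bump, (4) gives
$$N_1-T=E[\Phi(Y+hU)-\Phi(Y)\mid Y]+2^{-k}E[B_k(Y+hU)\mid Y]\ge-h^2+2^{-k}V(2\delta_k/h).$$
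Choose $k$ with $h/32<\delta_k\le h/4$. For small $h$,
$$E(N_1-T)\ge\tfrac12\,4^{-k}V(1/2)-O(h^2)\ge ch^{2/3}.$$
Since $E(D)=S+O(h^2)$ and $1/n=o(h)$, Lemma A.2 gives $Bias[\widetilde m_{X,1}(t)]\ge ch^{2/3}$ for large $n$. Thus (8) fails, and it also fails for the linearization of Remark 3.2.

The variance formula fails too. Put $r=E(N_1)/E(D)\le2$. The inequality $x^2\ge y^2+2y(x-y)$ and the last two relations in (6) give
$$E[(N_1-rD)^2]\ge b_4(t)-O(h)+2E[(T-mD)(N_1-T)].$$
On the $k$th bump, $T-mD=T-m\to2-t-m>0$ as $k\to\infty$. So the bumps beyond some fixed index contribute at least $ch^{2/3}$ to the last expectation. Each of the finitely many other components contributes $O(h)$, because $|N_1-T|\le\xi_1(h)-\xi_1(-h)$ and its density has an integrable derivative. By Lemma A.2, $n\,Var[\widetilde m_{X,1}(t)]\ge b_4(t)/S^2+ch^{2/3}$ for large $n$, contrary to (9).

### 4.3. Failure without C7(b)

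Let $X$ be standard exponential, $g=\exp$ and $t=1$. Put $a_k=k!$ for $k\ge2$. Let $K$ be an even continuous density that gives mass proportional to $e^{-a_k^2}$ to each interval $\pm[a_k,a_k+1]$ and vanishes elsewhere. Then C1–C6 and C7(a) hold.

Fix $n$ and $h$. With probability at least $ce^{-nha_k}$, where $c>0$ does not depend on $k$, all the $\log X_j$ lie in $(-h(a_k+2),-h(a_k+1))$. For $Y$ in this interval, $Y+hU>0$ forces $U\ge a_{k+1}$. On that event, (4) therefore gives $\widetilde m_{X,1}(1)\ge e^{h(ka_k-2)}-1$. Letting $k\to\infty$ shows that $E[\widetilde m_{X,1}(1)]=\infty$ for every $n$ and $h$.

## 5. Conclusion

Both MRL estimators are ratios of averages over the same random shift. Each numerator term is almost surely differentiable in the shift at zero, with square-integrable difference quotients, so a centred shift has no first-order effect on it. The denominator term has a jump, which produces the variance reduction of order $h/n$. This proves the theorem of Fauzi and Maesono as stated for their second estimator. For their first estimator the statement needs a correction, and C7 provides one that covers the transformations and kernels they use.

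## Appendix A. Two lemmas used in the proofs

**Lemma A.1.** *Let $G$ be twice differentiable at $0$. Suppose that $|G(hU)-G(0)|\le h|U|\Lambda$ for all small $h$, where the random variable $\Lambda\ge0$ does not depend on $h$ and $E(U^2\Lambda)<\infty$. Then*
$$E[G(hU)]=G(0)+\tfrac12h^2\mu_2G''(0)+o(h^2).$$

*Proof.* Write $G(s)=G(0)+sG'(0)+s^2q(s)$. Then $q(s)\to G''(0)/2$ as $s\to0$, so $q$ is bounded on some set $0<|s|\le\delta$. When $|hU|>\delta$, the hypothesis gives $|q(hU)|\le(\Lambda+|G'(0)|)/\delta$. Since $E(U)=0$, we have $E[G(hU)]=G(0)+h^2E[U^2q(hU)]$, and dominated convergence applies. ∎

For a random variable $A$, let $\bar A$ be the mean of $n$ independent copies. We use the Marcinkiewicz–Zygmund inequality [14, Section 3.8]: if $p\ge2$ and $E(A)=0$, then
$$\|\bar A\|_p\le C_p\,n^{-1/2}\|A\|_p,\tag{10}$$
where $C_p$ depends only on $p$.

**Lemma A.2.** *Let $0\le D\le1$ and $N=QD$ with $Q\ge0$, where the law of $(Q,D)$ may depend on $n$. Suppose that $\|Q\|_3=O(1)$ and that $d=E(D)$ is bounded away from zero. Put $r=E(N)/d$, $Z=(N-rD)/d$ and $R=\bar N/\bar D$, with $0/0=0$. Then*
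$$E(R)=r-\frac{E(ZD)}{nd}+O(n^{-2}),\qquad Var(R)=\frac{E(Z^2)}n+O(n^{-2}).$$

*Proof.* Put $\Delta=1-\bar D/d$. Then $(R-r)(1-\Delta)=\bar Z$, also when $\bar D=0$. Hence
$$R-r=\bar Z(1+\Delta+\dots+\Delta^5)+(R-r)\Delta^6.\tag{11}$$
By (10), $\|\bar Z\|_3=O(n^{-1/2})$ and $\|\Delta^k\|_6=O(n^{-k/2})$ for each $k$. Also $0\le R\le n\bar Q$, so $\|R-r\|_3=O(n)$. Hölder's inequality now shows that $\|\bar Z\Delta^k\|_2=O(n^{-(k+1)/2})$ and $\|(R-r)\Delta^6\|_2=O(n^{-2})$. With remainders measured in $L^2$, (11) becomes
$$R-r=\bar Z+\bar Z\Delta+\bar Z\Delta^2+O(n^{-2})=\bar Z+\bar Z\Delta+O(n^{-3/2}).\tag{12}$$
Taking the mean of the first form and the mean square of the second, we get
$$E(R-r)=E(\bar Z\Delta)+E(\bar Z\Delta^2)+O(n^{-2}),\qquad E[(R-r)^2]=E(\bar Z^2)+2E(\bar Z^2\Delta)+O(n^{-2}).$$
In a product of two or three centred sample means, only the terms with all indices equal can have nonzero expectation. Thus $E(\bar Z\Delta)=-E(ZD)/(nd)$ and $E(\bar Z^2)=E(Z^2)/n$, while both triple products have expectation $O(n^{-2})$. Finally, $[E(R-r)]^2=O(n^{-2})$. ∎

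## Appendix B. Proof of Theorem 2.1

All the limits below are dominated by means of one bound: for $i=1,2$ and small $h$,
$$|\xi_i(hU)-T|\le h|U|L_i,\qquad\text{with }E(U^2L_i^2)<\infty.\tag{13}$$
For $i=1$, we have $\xi_1(s)=g(\max\{Y+s,\tau\})-t$, so the mean value theorem allows $L_1=\sqrt M$. For $i=2$, take $L_2=\max_{|s|\le1}g'(\tau+s)+X-\omega'$. Here we use the mean value theorem if $|hU|\le1$, and $0\le\xi_2\le X-\omega'$ otherwise.

*Proof of (5).* Let $G_j(s)=E[\xi_j(s)]$ for $j=0,1,2$. By (4), $E(D)=E[G_0(hU)]$ and $E(N_i)=E[G_i(hU)]$. Since $G_0(s)=S_X(g(\tau-s))$ and $G_2(s)=\mathbb S_X(g(\tau-s))$, the chain rule gives
$$G_0'(0)=g'(\tau)f_X(t),\qquad G_0''(0)=-b_1(t),\qquad G_2''(0)=b_3(t).$$
For $G_1$ we differentiate under the expectation. This is allowed for $|s|<\eta$, because $Y$ has no atoms and, by C7(a), the variable $M$ with $U$ set to $0$ is integrable. We obtain
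$$G_1'(s)=E[g'(Y+s)\xi_0(s)]=g'(\tau)[G_0(s)-1]+E[g'(\max\{Y+s,\tau\})],$$
$$G_1''(0)=g'(\tau)G_0'(0)+E[g''(Y)I(Y>\tau)]=b_2(t).$$
Now (5) follows from Lemma A.1. For $G_1$ and $G_2$, take $\Lambda=E(L_i\mid U)$. For $G_0$ a constant $\Lambda$ suffices, since a bounded function that is differentiable at $0$ satisfies $|G_0(s)-G_0(0)|\le C|s|$ for all $s$.

*Proof of (6).* When $Y\ne\tau$, the functions $\xi_1$ and $\xi_2$ are differentiable at $0$. By (13) and dominated convergence,
$$\frac{\xi_i(hU)-T}h\longrightarrow U\xi_i'(0)\quad\text{in }L^2.$$
Take conditional expectations given $Y$. The left side becomes $(N_i-T)/h$, and the right side becomes $0$ because $E(U)=0$. Hence $\|N_i-T\|_2=o(h)$.

If $\xi_0(hU)=0$, then $\xi_2(hU)=0$, and (13) gives $T\le h|U|L_2$. Therefore
$$0\le\mathbb S-E(TD)=E[T\{1-\xi_0(hU)\}]\le hE\big[|U|L_2\,I(0<Y-\tau\le h|U|)\big]=o(h).$$

Finally, let $U'$ be a further independent copy of $U$, and put $U_*=\min\{U,U'\}$. Then $D^2=E[\xi_0(hU_*)\mid Y]$. Dominated convergence, with $|G_0(s)-S|\le C|s|$, gives
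$$E(D^2)=E[G_0(hU_*)]=S+hG_0'(0)E(U_*)+o(h).$$
This is the last relation in (6), because $E(U_*)=-E(U-U')_+=-\int\Pr(U'\le y<U)\,dy=-\rho$. ∎

## Appendix C. Proof of Theorem 3.1

We apply Lemma A.2 with $N=N_i$ and $Q=N_i/D$, so that $R=\widetilde m_{X,i}(t)$. For $i=1$, the hypothesis $\|Q\|_3=O(1)$ is C7(b). For $i=2$ it follows from C6, because $\xi_2\le(X-\omega')\xi_0$ implies $Q\le X-\omega'$.

By (5), $d=S+O(h^2)$ and
$$r=\frac{E(N_i)}{E(D)}=m+\frac{h^2\mu_2}{2S}\big[b_{i+1}(t)+mb_1(t)\big]+o(h^2).$$
By (6), it follows that $N_i-rD=T-mD+o(h)$ in $L^2$, and then that
$$d\,E(ZD)=\mathbb S-mS+O(h)=O(h),$$
$$d^2E(Z^2)=2\bar{\mathbb S}-2m\mathbb S+m^2\big[S-h\rho\,g'(\tau)f_X(t)\big]+o(h)=b_4(t)-h\rho\,b_5(t)+o(h).$$
Lemma A.2 now gives
$$E(R)=r+O\Big(\frac hn+\frac1{n^2}\Big),\qquad Var(R)=\frac{b_4(t)-h\rho\,b_5(t)+o(h)}{nS^2}+O\Big(\frac1{n^2}\Big).$$
Since $1/n=o(h)$ by C2, these are (8) and (9). ∎
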